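# A SHORT CONVERGENCE PROOF FOR A MINIMIZATION ALGORITHM BASED ON MOLLIFIER SUBGRADIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahdavi-Amiri and Yousefpour minimize a locally Lipschitz function using convex hulls of gradients of averaged functions. Their main theorem states that every accumulation point of the outer iterates is Clarke stationary. We prove it in their setting, with exact gradients and with the tolerance, sampling radius and mollifier index decreasing to zero. The proof averages one inequality between difference quotients and uses nothing from nonsmooth analysis except the definition of the Clarke generalized gradient. The original proof also asserts that every outer iteration is completed in finitely many steps. We show by two examples that this additional assertion is false in general. We then prove it for a modified sampling rule, when the level set is bounded and the trial step does not exceed the sampling radius.

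MSC(2010): Primary: 90C26; Secondary: 49J52.

Keywords: Locally Lipschitz function, averaged function, mollifier subgradient, Clarke generalized gradient, stationary point.

## 1. Introduction

Many descent algorithms for a locally Lipschitz function $f$ build a search direction from the shortest vector in a convex hull of nearby gradients. These may be gradients or subgradients of $f$ itself [1, 4, 9], or gradients of smooth averages of $f$. The minimization algorithm (MA) of Mahdavi-Amiri and Yousefpour [8] is of the second kind. Their main result, [8, Theorem 4.5], states that the accumulation points of its outer iterates are Clarke stationary.

The known routes to this conclusion can be divided into two classes. The first compares limits of gradients of averaged functions with the Clarke generalized gradient $\partial f$, using the theory of Ermoliev, Norkin and Wets [3]. The proof in [8] belongs to this class. It derives an inner approximation of $\partial f$, proves upper semicontinuity of an auxiliary set-valued map, and deduces a locally uniform inclusion. The second class writes the gradient of an averaged function as an average of almost everywhere defined gradients of $f$, and then passes to the limit using upper semicontinuity of $\partial f$. The tools for this route are in Lin, Zheng and Jordan [7, Theorem 3.1], for averages over balls, and in Le [6, Section 4.2], for general kernels.

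Here, we work with one direction at a time and approximate no set. Two observations suffice:

- an upper bound on the difference quotients of $f$ in a direction $d$ survives averaging, and so bounds $v^Td$ for every sampled gradient $v$;
- a bound on $v^Td$ survives convex combinations.

The resulting proof needs no mollifier subgradient theory, Rademacher's theorem, separation theorem or semicontinuity of $\partial f$. It also needs no analysis of the search direction procedure.

Neither observation is new. Averaging difference quotients is a standard device which, as we recall it, underlies the comparison of mollifier and Clarke derivatives in [3]; see also [12, Chapter 9]. Testing nearby subgradients against a single direction appears in Mankau and Schuricht [10, Proposition 2.16]. Our point is that these two observations alone prove the theorem.

The proof in [8] also argues that every outer iteration is completed. This is not part of the conclusion of the theorem, and it does not follow from local Lipschitz continuity and a bounded level set. We give counterexamples and a remedy. Gebken [4] gave a nontermination example for a different sampling procedure, based on bisection.

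In Section 2, we recall the definitions. Section 3 contains the only estimate we need. In Section 4, we state the algorithm and prove the theorem. Section 5, which is not used in that proof, treats the finiteness of the inner loops. Section 6 concludes.

**1.1. Notations.** We write $\|\cdot\|$ for the Euclidean norm, $S_r(x)$ for the closed ball with center $x$ and radius $r$, and $co$ for the convex hull. Throughout, $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz.

## 2. Smooth Approximation

**Definition 2.1.** [3] *Let $\psi_\nu\ge0$, $\nu>0$, be bounded functions with integral $1$ that vanish outside $S_{\rho_\nu}(0)$, where $\rho_\nu\downarrow0$ as $\nu\downarrow0$. The averaged functions of $f$ are*
$$f_\nu(x)=\int_{\mathbb R^n}f(x-z)\psi_\nu(z)\,dz.$$

As in [8], the mollifiers $\psi_\nu$ are such that each $f_\nu$ is of class $C^1$. This includes smooth mollifiers and the Steklov functions.

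**Definition 2.2.** [2] *The Clarke directional derivative and generalized gradient of $f$ at $x$ are*
$$f^\circ(x;d)=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+td)-f(y)}{t},$$
$$\partial f(x)=\{v:\ v^Td\le f^\circ(x;d)\text{ for all }d\in\mathbb R^n\}.$$

Thus, $0\in\partial f(x)$ means exactly that $f^\circ(x;d)\ge0$ for all $d$.

## 3. A Directional Estimate for Gradients of Averaged Functions

The algorithm draws its samples from the sets
$$W(x,\nu,\lambda)=\{\nabla f_\mu(y):\ 0<\mu\le\nu,\ y\in S_\lambda(x)\}.$$

**Proposition 3.1.** *Let $x^*,d\in\mathbb R^n$, $a\in\mathbb R$ and $r>0$ satisfy*
$$f(y+td)-f(y)\le at\qquad\text{for all }y\in S_r(x^*),\ t\in(0,r].\tag{3.1}$$
*If $\|x-x^*\|+\lambda+\rho_\nu\le r$, then $w^Td\le a$ for every $w\in co\,W(x,\nu,\lambda)$.*

*Proof.* Let $0<\mu\le\nu$ and $y\in S_\lambda(x)$. Whenever $\psi_\mu(z)>0$, we have $y-z\in S_r(x^*)$. Hence, for $t\in(0,r]$,
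$$\frac{f_\mu(y+td)-f_\mu(y)}{t}=\int_{\mathbb R^n}\frac{f(y-z+td)-f(y-z)}{t}\,\psi_\mu(z)\,dz\le a.$$
Letting $t\downarrow0$ gives $\nabla f_\mu(y)^Td\le a$. This inequality is preserved by convex combinations. □

## 4. Minimization Algorithm

**4.1. Computing a descent direction.** We first recall the search direction procedure of [8].

**Algorithm 1: Descent Direction Algorithm (DDA).**

**Step 0:** Take $x\in\mathbb R^n$, $\delta>0$, $c\in(0,0.2)$, $g_0\in S_1(0)$ and $\nu_0,\nu_{\min},\lambda_0,\eta_0,\gamma_\nu,\gamma_\lambda,\alpha\in(0,1)$. Set $l=0$.

**Step 1:** Compute $v_{l+1}=\nabla f_{\nu_l}(x+\lambda_lg_l)$.

**Step 2:** Let $w_{l+1}$ be the shortest vector in $co\{v_1,\dots,v_{l+1}\}$. **If** $\|w_{l+1}\|\le\delta$ **then return** $w_{l+1}$ **else** set $g_{l+1}=-w_{l+1}/\|w_{l+1}\|$.

**Step 3:** **Return** $w_{l+1}$ **if** the Armijo condition holds:
$$f(x+\eta_lg_{l+1})-f(x)\le-c\eta_l\|w_{l+1}\|.\tag{4.1}$$

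**Step 4:** Set
$$(\nu_{l+1},\lambda_{l+1},\eta_{l+1})=\begin{cases}(\nu_0,\lambda_0,\alpha\eta_l)&\text{if }\nu_l<\nu_{\min},\\(\gamma_\nu\nu_l,\gamma_\lambda\lambda_l,\eta_l)&\text{otherwise.}\end{cases}$$
Increase $l$ by one and **go to Step 1**.

Since $\nu_l\le\nu_0$, $\lambda_l\le\lambda_0$ and $\|g_l\|\le1$, the returned vector lies in $co\,W(x,\nu_0,\lambda_0)$.

**4.2. Minimization algorithm and its convergence.** We state MA without its final stopping criterion, which the theorem disregards.

**Algorithm 2: Minimization Algorithm (MA).**

**Step 0:** Take $x_1\in\mathbb R^n$, initial parameters, and reduction factors $\theta_\lambda,\theta_\nu,\theta_\delta,\theta_\gamma\in(0,1)$. Set $k=1$.

**Step 1:** Set $x=x_k$.

**Step 2:** Call DDA at $x$ with $(\delta,\nu_0,\nu_{\min},\lambda_0,\eta_0)=(\delta_k,\nu_0^k,\nu_{\min}^k,\lambda_0^k,\gamma_k)$, and let $w$ be the returned vector. **If** $w=0$ **then stop**.

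**Step 3:** **If** DDA returned by (4.1), **then** replace $x$ by a minimizer of $f$ on the ray $\{x-\sigma w:\sigma>0\}$ and **go to Step 2**. **Otherwise** $\|w\|\le\delta_k$. In this case, set $x_{k+1}=x$ and
$$\lambda_0^{k+1}=\theta_\lambda\lambda_0^k,\quad(\nu_0^{k+1},\nu_{\min}^{k+1})=\theta_\nu(\nu_0^k,\nu_{\min}^k),\quad\delta_{k+1}=\theta_\delta\delta_k,\quad\gamma_{k+1}=\theta_\gamma\gamma_k.$$
Increase $k$ by one and **go to Step 1**.

As in [8, Table 1], $k$ counts the iterations of MA. The repetitions of Steps 2 and 3 for a fixed $k$ form an inner loop.

The proof in [8] uses exact gradients and $\lambda_0^k,\nu_0^k,\delta_k\to0$, and so does ours. Neither proof concerns the Monte-Carlo implementation in [8], which takes $\theta_\nu=\theta_\delta=1$.

**Theorem 4.1.** [8, Theorem 4.5] *Let $f$ be locally Lipschitz with bounded level set $M=\{x:f(x)\le f(x_1)\}$. If MA does not terminate after finitely many iterations, then $0\in\partial f(x^*)$ for every accumulation point $x^*$ of $\{x_k\}$.*

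*Proof.* By Step 3 of MA, each iterate $x_{k+1}$ comes with a vector
$$w^k\in co\,W(x_{k+1},\nu_0^k,\lambda_0^k),\qquad\|w^k\|\le\delta_k.$$
Let $x^*$ be an accumulation point. Fix $d\in\mathbb R^n$ and $a>f^\circ(x^*;d)$. By the definition of $f^\circ$, (3.1) holds for some $r>0$. Since $\lambda_0^k,\nu_0^k\to0$, there are infinitely many $k$ with
$$\|x_{k+1}-x^*\|+\lambda_0^k+\rho_{\nu_0^k}\le r.$$
For these $k$, Proposition 3.1 gives
$$a\ge(w^k)^Td\ge-\delta_k\|d\|.$$
Since $\delta_k\to0$, we get $a\ge0$. As $a>f^\circ(x^*;d)$ and $d$ were arbitrary, $f^\circ(x^*;d)\ge0$ for all $d$, that is, $0\in\partial f(x^*)$. □

The boundedness of $M$ serves only to ensure that the line searches have solutions and that an infinite sequence $\{x_k\}\subseteq M$ has accumulation points.

## 5. Finiteness of the Inner Loops

The first half of the proof in [8] argues that iteration $k$ is always completed. The argument is valid if all calls of DDA during that iteration return within a common number $K$ of steps. Each line search then lowers $f$ by at least $c\gamma_k\alpha^K\delta_k$, while $f$ is bounded below on the compact set $M$.

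The bound $K$ is taken from [8, Corollary 4.3]. That statement concerns suitably chosen parameters, whereas MA prescribes its parameters in advance. We show that, in general, a call of DDA need not return, and that an inner loop can be infinite even if every call returns. In both cases $\{x_k\}$ is finite and has no accumulation point, so Theorem 4.1 is unaffected. However, the theorem cannot be strengthened to assert that a run which never stops produces infinitely many $x_k$.

**5.1. Two examples.** In both examples, the mollifiers are arbitrary and
$$c=\tfrac1{10},\qquad\gamma_\nu=\gamma_\lambda=\alpha=\tfrac12,\qquad\nu_{\min}=\tfrac34\nu_0,\qquad\delta\in(0,1).$$
Then $\lambda_l\in\{\lambda_0,\lambda_0/2\}$, and $\eta_l$ runs through the numbers $2^{-j}\eta_0$, $j\ge0$. We use the fact that if $f$ is affine on a neighborhood of $S_{\rho_\nu}(y)$, then $\nabla f_\nu(y)=\nabla f(y)$.

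**Example 5.1.** (DDA does not return at a nonstationary point.) Let $n=1$, let $E$ be the set of $t$ with $\big||t|-2^j\big|\le2^j/60$ for some integer $j$, and let $\chi_E$ be its indicator function. Define
$$F(t)=\int_0^t(1+20\chi_E(u))\,du,\qquad f(t)=|F(t)+4|.$$
The set $E\cap[-2^j,0]$ has measure $2^j/60+\sum_{i<j}2^i/30=2^j/20$, so $F(-2^j)=-2\cdot2^j$. In particular, $f=F+4$ on $[-2,\infty)$. The function $f$ is Lipschitz and has bounded level sets. Also $f^\circ(0;-1)\le-1$, so $0\notin\partial f(0)$.

Take $x_1=0$, $g_0=-1$, $\lambda_0=\eta_0=2^{-m}$ with any integer $m\ge1$, and any $\nu_0$ with $\rho_{\nu_0}<\lambda_0/120$. On a neighborhood of $S_{\rho_{\nu_0}}(-\lambda_l)$, $f$ is affine with slope $21$. By induction, $v_{l+1}=w_{l+1}=21>\delta$ and $g_{l+1}=-1$ for all $l$. Since $\eta_l$ is a power of $2$,
$$f(-\eta_l)-f(0)=-2\eta_l>-2.1\,\eta_l=-c\eta_l\|w_{l+1}\|.$$
Thus, (4.1) always fails and DDA never returns. Here $\lambda_0$, $\eta_0$, $\nu_0$ and $\delta$ can all be arbitrarily small.

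**Example 5.2.** (Every call returns, but the inner loop is infinite.) Let $R$ be the counterclockwise rotation of $\mathbb R^2$ by $\pi/2$, and let $p_j=R^j(2,-2)$. Near these four points, define
$$f(p_j+R^jz)=\begin{cases}|2z_1+z_2/2|+|z_2|&\text{if }\|z\|\le\frac1{10},\\2-z_2&\text{if }\frac15\le\|z\|\le1.\end{cases}$$
Using cutoff functions, extend $f$ to a locally Lipschitz function that is positive except at the $p_j$ and tends to infinity at infinity. Let $m>0$ be its infimum outside the four discs $S_{1/10}(p_j)$.

Take $\lambda_0=\eta_0=1/2$, $\|g_0\|=1$ and $\rho_{\nu_0}<1/100$. Consider a call of DDA at
$$x=p_j+R^j(\varepsilon/4,-\varepsilon),\qquad0<\varepsilon<\min\{m,1/100\}.\tag{5.1}$$
Every sample is averaged over a ball inside the open annulus around $p_j$ on which $f$ is affine. Hence, $\|w_{l+1}\|=1>\delta$ and $g_{l+1}=g:=R^j(0,1)$ for all $l$. As long as $x+\sigma g$, $\sigma\ge0$, stays in $S_{1/10}(p_j)$,
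$$f(x+\sigma g)=\sigma/2+|\sigma-\varepsilon|\ge\varepsilon/2.$$
So (4.1) holds once $\eta_l\le\varepsilon$, and the call returns.

The ray meets only one other disc, $S_{1/10}(p_{j+1})$. There, its points have the form $p_{j+1}+R^{j+1}(z_1,-\varepsilon/4)$, and $f=|2z_1-\varepsilon/8|+\varepsilon/4$. The unique minimizer on the ray is therefore $p_{j+1}+R^{j+1}(\varepsilon/16,-\varepsilon/4)$. This is (5.1) with $j+1$ and $\varepsilon/4$ in place of $j$ and $\varepsilon$. If $x_1$ has the form (5.1), the first inner loop never ends.

**5.2. A modified sampling rule.** Both failures disappear if a failed Armijo test determines the next sample. We adapt the mean value rule used for subgradients of $f$ in [9, 5, 4], which is related to the null steps of bundle methods [11]. Replace Step 4 of DDA by the following.

**Step 4′:** Set $\eta_{l+1}=\eta_0$, and choose $\nu_{l+1}\in(0,\nu_0]$ and $\lambda_{l+1}\in(0,\lambda_0]$ with
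$$\nabla f_{\nu_{l+1}}(x+\lambda_{l+1}g_{l+1})^Tg_{l+1}>-c\|w_{l+1}\|.\tag{5.2}$$
Increase $l$ by one and **go to Step 1**.

**Proposition 5.3.** *Let $f$ be locally Lipschitz, let $M$ be bounded, and let $\gamma_k\le\lambda_0^k$ for all $k$. Then Step 4′ can always be carried out, and with this step every call of DDA and every inner loop is finite. Consequently, the modified MA either stops with $w=0$ or generates an infinite bounded sequence $\{x_k\}$, all of whose accumulation points satisfy $0\in\partial f(x^*)$.*

*Proof.* Suppose (4.1) fails. Since $f_\nu\to f$ pointwise, for all small $\nu$ we have
$$f_\nu(x+\eta_0g_{l+1})-f_\nu(x)>-c\eta_0\|w_{l+1}\|.$$
The Mean Value Theorem gives (5.2) with some $\lambda_{l+1}\in(0,\eta_0)\subseteq(0,\lambda_0]$. By continuity of $\nabla f_\nu$, a suitable pair can be found by enumerating rational pairs.

Since $w_{l+1}$ is the shortest vector in the hull, $v_i^Tg_{l+1}\le-\|w_{l+1}\|$ for $i\le l+1$. Comparing with (5.2), we get
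$$\|v_{l+2}-v_i\|\ge(v_{l+2}-v_i)^Tg_{l+1}>(1-c)\delta.$$
The samples are also bounded. To see this, apply Proposition 3.1 to all unit vectors $d$, with $x^*=x$, $r=\lambda_0+\rho_{\nu_0}$, and $a$ a Lipschitz constant of $f$ on $S_{2r}(x)$. A bounded, $(1-c)\delta$-separated subset of $\mathbb R^n$ is finite, so the call returns.

Each line search in iteration $k$ lowers $f$ by at least $c\gamma_k\delta_k$, and $f$ is bounded below on $M$. Hence, each inner loop is finite. Finally, the returned vectors still lie in $co\,W(x,\nu_0,\lambda_0)$, so the proof of Theorem 4.1 applies unchanged. □

## 6. Conclusions

We proved the convergence theorem of [8] directly from the definitions, by averaging a bound on difference quotients in one direction. The proof uses only that each outer iterate comes with a short convex combination of nearby gradients of averaged functions, with the tolerance, radius and mollifier index tending to zero. Completion of the outer iterations is a separate matter. It can fail for the original sampling rule, and it holds for the modified rule under the assumptions of Proposition 5.3.

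## References

[1] J. V. Burke, A. S. Lewis and M. L. Overton, A robust gradient sampling algorithm for nonsmooth, nonconvex optimization, *SIAM J. Optim.* **15** (2005) 751–779.

[2] F. H. Clarke, *Optimization and Nonsmooth Analysis*, SIAM, Philadelphia, 1990.

[3] Y. M. Ermoliev, V. I. Norkin and R. J.-B. Wets, The minimization of semicontinuous functions: mollifier subgradients, *SIAM J. Control Optim.* **33** (1995) 149–167.

[4] B. Gebken, A note on the convergence of deterministic gradient sampling in nonsmooth optimization, arXiv:2312.12032, 2023.

[5] B. Gebken and S. Peitz, An efficient descent method for locally Lipschitz multiobjective optimization problems, *J. Optim. Theory Appl.* (2021), doi:10.1007/s10957-020-01803-w.

[6] T. Le, Graphical stability of set-valued integrals under measure perturbations, arXiv:2607.19035, 2026.

[7] T. Lin, Z. Zheng and M. I. Jordan, Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization, arXiv:2209.05045, 2022.

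[8] N. Mahdavi-Amiri and R. Yousefpour, An effective optimization algorithm for locally nonconvex Lipschitz functions based on mollifier subgradients, *Bull. Iranian Math. Soc.* **37** (2011) 171–198.

[9] N. Mahdavi-Amiri and R. Yousefpour, An effective nonsmooth optimization algorithm for locally Lipschitz functions, *J. Optim. Theory Appl.* **155** (2012) 180–195.

[10] J. Mankau and F. Schuricht, Gradients on sets, arXiv:1803.06243, 2018.

[11] R. Mifflin, An algorithm for constrained optimization with semismooth functions, *Math. Oper. Res.* **2** (1977) 191–207.

[12] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer-Verlag, Berlin, 1998.
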